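# The Price of Dropping the Monotone Action in Online Scaled Gradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online scaled gradient methods (OSGM) can learn the stepsize of gradient descent by minimizing regret on the hypergradient feedback. Their guarantees for this feedback use a monotone action that rejects bad steps. We study what is lost without it. Take any deterministic scheduler that picks a scalar stepsize in $[0,D]$ before seeing the current gradient. Suppose it always collects a fraction $c>1/2$ of the progress of the best fixed stepsize, as every no-regret scheduler does. If $LD$ is large enough in terms of $c$, then it diverges exponentially on some $L$-smooth strongly convex function on $\ell_2$. The constant $1/2$ is exact, and the worst growth factor per iteration is $LD$ up to logarithms. In contrast, a scheduler that sees the current gradient norm and knows the smoothness and strong convexity constants can have no regret and converge linearly, without function values. For online gradient descent and two of its variants, we also give convex counterexamples in dimensions two and three. The three-dimensional one covers diagonal and full matrix stepsizes.

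## 1 Introduction

Let $f$ be $L$-smooth and $\mu$-strongly convex with minimum value $f^\star$, and run

$$x^{k+1}=x^k-\alpha_k\nabla f(x^k).\tag{1}$$

The OSGM framework of Gao, Chu, Ye and Udell [1, 2] leaves the choice of $\alpha_k$ to an online learning algorithm, the *scheduler*. In the variant OSGM-H, the scheduler is scored by the hypergradient feedback

$$h_x(\alpha):=\frac{f(x-\alpha\nabla f(x))-f(x)}{\|\nabla f(x)\|^2}.$$

The analysis modifies (1) by a *monotone action*: the next iterate must be no worse than either $x^k$ or the proposed point. With this action [3, Lemma 2.4],

$$\frac{f(x^{K+1})-f^\star}{f(x^1)-f^\star}\le\Big(1-2\mu\max\Big\{-\frac1K\sum_{k=1}^Kh_{x^k}(\alpha_k),\,0\Big\}\Big)^K.$$

Since $h_x(1/L)\le-1/(2L)$, every scheduler with sublinear regret then converges linearly.

The hypergradient heuristics that preceded OSGM [4, 5] have no such action, and Part II of the OSGM work asks whether it is necessary [2, Section 2.1]. It gives a quadratic on which online gradient descent produces high and late spikes, after which the method converges. In [3, Section 3.2], spikes are explained as a warm-up that ends once progress outweighs regret, and better online learners are proposed to shorten it. This leaves open whether a good enough learner could replace the monotone action.

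We show that, in the scalar OSGM protocol, no deterministic learner can. The obstruction is visible in the identity

$$\frac{f(x^{k+1})-f^\star}{f(x^k)-f^\star}=1+\frac{\|\nabla f(x^k)\|^2}{f(x^k)-f^\star}\,h_{x^k}(\alpha_k).\tag{2}$$

Regret treats all iterations alike, whereas (2) weights them by a factor that the scheduler does not know in advance. We build functions on which this factor is large exactly when the scheduler takes a second long step in a row.

Earlier negative results concern particular rules. They include cycles of the heavy-ball method [7], of the Barzilai–Borwein (BB) step [8] and of Polyak-type steps [9], and the failure of stochastic OSGM with in-sample feedback [10]. The lower bound of [11] limits the rate of predetermined stepsize schedules. On the positive side, hypergradient descent has been analyzed on quadratics [6]. To our knowledge, no earlier result shows that a regret guarantee itself forces divergence on some smooth strongly convex function.

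### 1.1 Contributions

**A lower bound for all schedulers.** Every deterministic scalar scheduler that does not see the current gradient faces a trade-off between regret and divergence (Theorem 2.1). If it secures a fraction $c>1/2$ of the benchmark's progress and $LD$ is large, its suboptimality can be made to grow by a factor $\Omega_c(LD/\log^7(LD))$ per iteration. The function lives in $\ell_2$, or in $\mathbb R^K$ for a fixed horizon $K$.

**Matching upper bounds.** The fraction $1/2$ is compatible with linear convergence, and the growth factor of a no-regret scheduler is at most $1+2LD$ (Theorem 2.2). Given $L$ and $\mu$, revealing the current gradient norm removes the obstruction (Theorem 2.3).

**Counterexamples in low dimension.** One smooth convex function on $\mathbb R^3$ defeats OSGM-H, classic hypergradient descent and the proximal BB update of [2], all run without safeguards. This holds for scalar, diagonal and full stepsizes, for all learning rates $\eta\le1/L$, and on an open set of initializations (Theorem 3.1). With scalar stepsizes, a six-term log-sum-exp in the plane defeats them for every $\eta>0$, on an open set of starting points (Theorem 3.2).

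### 1.2 Notations

We write $g^k:=\nabla f(x^k)$, $\kappa:=L/\mu$ and $[a]_+:=\max\{a,0\}$. Superscripts index iterates, $x_j$ is the $j$th coordinate of $x$, and $e_j$ is the $j$th unit vector. Logarithms are natural, and $\Pi$ denotes projection. A method stops if it meets a zero gradient.

**Structure of the paper.** Section 2 treats general schedulers, and Section 3 treats online gradient descent and its variants. Section 4 lists open problems. The proofs are in the appendix.

## 2 Regret and divergence of general schedulers

Throughout this section, the iterates follow (1) with $\alpha_k\in[0,D]$, where $LD\ge1$.

### 2.1 Schedulers and competitive ratio

A scheduler is *lagged* if $\alpha_k$ is a deterministic function of

- the constants $L,\mu,D,f^\star$;
- the points $x^1,\dots,x^k$ and their function values;
- the past gradients $g^1,\dots,g^{k-1}$ and the entire past feedback functions $h_{x^1},\dots,h_{x^{k-1}}$.

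The protocol of [2, Section 1] gives the scheduler only the past feedback, so every deterministic scalar scheduler in that protocol is lagged. We place no limit on memory or computation.

The quantity $-\sum_kh_{x^k}(\alpha_k)$ is the scheduler's progress. For $c\in(0,1]$, define

$$\rho_K(c):=\sum_{k=1}^Kh_{x^k}(\alpha_k)-c\min_{\hat\alpha\in[0,D]}\sum_{k=1}^Kh_{x^k}(\hat\alpha).$$

A scheduler is *$c$-competitive* if $\limsup_K\rho_K(c)/K\le0$ on every $L$-smooth strongly convex function. The case $c=1$ is the usual no-regret property. It holds, for example, for projected online gradient descent with learning rates $1/(L\sqrt k)$.

### 2.2 Hidden kicks and the lower bound

We use a resisting oracle in the manner of Nemirovski and Yudin [12]. The new ingredient is a perturbation that creates a large gradient at the current iterate without changing anything the scheduler has seen.

**Lemma 2.1 (Hidden kick).** *Let $\varepsilon\in(0,\frac12]$, $G\ge2$ and $t_0>0$. There is $w\in C^\infty(\mathbb R^2)$ such that*

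1. *$w(t,0)=0$ for all $t$;*
2. *$w$ and $\nabla w$ vanish at $(t,y)$ whenever $y\ge0$ and $|t-t_0|\ge\varepsilon^2t_0$;*
3. *$\nabla w(t_0,0)=(0,-\varepsilon^3Gt_0/16)$;*
4. *$\mathrm{Diag}(-\varepsilon/2,\,0)\preceq\nabla^2w\preceq\mathrm{Diag}(\varepsilon,\,\varepsilon G^2/2)$.*

Take $D=1$ and start from the flat quadratic $\frac\varepsilon2\|x\|^2$. Call a step *long* if $\alpha_k\ge\varepsilon$. There are two kinds of iterations.

*Plain iteration.* The function is left alone. The feedback is close to $-\alpha$, so a short step costs almost one unit of regret.

*Kick.* If the previous step was long and the next one will be long too, we add $w$ in the latest coordinate and a fresh one. The step throws the iterate far along the fresh coordinate, where the function is again the flat quadratic. The objective increases by a large factor, but the feedback is close to zero because it is divided by $\|g^k\|^2$.

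To avoid kicks, a scheduler must make every second step short, which forfeits half of the available progress.

**Theorem 2.1 (Regret against divergence).** *Let $\varepsilon\in(0,\frac12]$ and suppose $\Gamma:=\varepsilon^7LD/2^{10}\ge1$. For every lagged scheduler, there are an $L$-smooth, $\frac{\varepsilon}{2D}$-strongly convex function $f$ on $\ell_2$ and a point $x^1$ such that, for all $K\ge1$ and $c\in(\frac12,1]$,*

$$\frac{f(x^{K+1})-f^\star}{f(x^1)-f^\star}\ge\Gamma^K(4\Gamma)^{-M_K},\qquad M_K:=\frac{3\varepsilon K+1+2\rho_K(c)/D}{2c-1}.$$

*For a fixed horizon $K$, the function can be taken in $C^\infty(\mathbb R^K)$.*

The lower the regret, the faster the guaranteed divergence.

**Corollary 2.1.** *Let $c\in(\frac12,1]$ and $C_c:=2^{10}e^{3/(2c-1)}$. Suppose $LD\ge e^2$ and $LD>C_c\log^7(LD)$. For every $c$-competitive lagged scheduler, there are an $L$-smooth strongly convex function on $\ell_2$ with $\kappa=2LD\log(LD)$ and a starting point such that*

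$$\liminf_{K\to\infty}\big(f(x^{K+1})-f^\star\big)^{1/K}\ge\frac{LD}{C_c\log^7(LD)}>1.$$

*Remark 1.* The constants are large and not optimized. For $c=1$, the choice $\varepsilon=1/6$ gives divergence once $LD>2^{12}6^7\approx10^9$. Some threshold is necessary, since for $LD\le2$ no step can increase $f$.

*Remark 2.* Sublinear regret on the ratio feedback of [1] implies linear convergence with no monotone action. For large $LD$, therefore, no lagged scheduler has sublinear regret on both feedbacks.

### 2.3 Tightness

Both the threshold $1/2$ and the nearly linear dependence on $LD$ in Corollary 2.1 are optimal.

**Theorem 2.2 (Upper bounds).** *Let $f$ be $L$-smooth and $\mu$-strongly convex.*

1. *The lagged scheduler that plays $0$ for odd $k$, and a minimizer of $h_{x^{k-1}}$ on $[0,D]$ for even $k$, satisfies*
$$\rho_K(\tfrac12)\le\tfrac D2,\qquad f(x^{K+1})-f^\star\le(1-\tfrac1\kappa)^{\lfloor K/2\rfloor}\,[f(x^1)-f^\star].$$
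2. *If $\limsup_K\rho_K(c)/K\le0$ for some $c\in(0,1]$, then $\limsup_K(f(x^{K+1})-f^\star)^{1/K}\le1+2LD$.*

The first scheduler spends one iteration inspecting the feedback before it moves. As $LD\to\infty$, no convergent lagged scheduler has a better competitive ratio than this.

### 2.4 The current gradient norm suffices

The scheduler in Theorem 2.1 fails because it cannot estimate the weight in (2). Algorithm 1 estimates this weight from $\|g^k\|$ and an upper bound $\Delta_k$ on the suboptimality. It then controls a weighted and an unweighted regret together. The mixing rule is Blackwell's approachability strategy [14] in the form of regret matching [15], used as for the time-selection functions of [16].

**Algorithm 1: Norm-aware hypergradient descent**

**input** $x^1,L,\mu,D$. Set $a_1=1/L$, $U_1=V_1=0$ and $\Delta_1=\|g^1\|^2/(2\mu)$.

**for** $k=1,2,\dots$

1. $\omega_k=\|g^k\|^2/(2L\Delta_k)$
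2. $\alpha_k=\dfrac{[U_k]_+a_k+\omega_k[V_k]_+/L}{[U_k]_++\omega_k[V_k]_+}$, or $\alpha_k=a_k$ if the denominator is zero
3. $x^{k+1}=x^k-\alpha_kg^k$ and $d_k=-\langle g^{k+1},g^k\rangle/\|g^k\|^2$
4. $U_{k+1}=U_k+d_k(\alpha_k-a_k)$ and $V_{k+1}=V_k+\omega_kd_k(\alpha_k-\frac1L)$
5. $a_{k+1}=\Pi_{[0,D]}[a_k-d_k/(L\sqrt k)]$
6. $\Delta_{k+1}=\min\big\{\Delta_k+\|g^k\|^2[d_k(\alpha_k-\frac1L)-\frac1{2L}],\ \|g^{k+1}\|^2/(2\mu)\big\}$

**Theorem 2.3 (No regret with convergence).** *If $f$ is $L$-smooth and $\mu$-strongly convex, Algorithm 1 satisfies $\rho_K(1)\le3LD^2\sqrt K$ and*

$$f(x^{K+1})-f^\star\le\kappa\,[f(x^1)-f^\star]\exp\big(-K/\kappa+3L^2D^2\sqrt K\big).$$

The algorithm uses one gradient per iteration and no function values. The only input to $\alpha_k$ that a lagged scheduler lacks is the number $\|g^k\|$.

## 3 Divergence of online gradient descent in low dimension

Theorem 2.1 does not cover matrix stepsizes, or schedulers that use $h_{x^k}$ to choose the $k$th step. This section treats the specific updates of [2], without projection and without any landscape action. Here $h_x(P)$ is defined with $P\nabla f(x)$ in place of $\alpha\nabla f(x)$.

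| Method | Iterate | Stepsize |
|---|---|---|
| Vanilla OSGM-H | $x^{k+1}=x^k-P_kg^k$ | $P_{k+1}=P_k-\eta\nabla h_{x^k}(P_k)$ |
| Classic-HDM | $x^{k+1}=x^k-P_{k+1}g^k$ | $P_{k+1}=P_k-\eta\nabla h_{x^k}(P_k)$ |
| Proximal BB | $x^{k+1}=x^k-P_kg^k$ | $P_{k+1}=P_k-\eta\nabla h_{x^k}(P_{k+1})$ |

The stepsize may be a full matrix, a diagonal matrix or a scalar, and $\nabla h$ is the gradient in that parametrization. The last row is the online proximal point update of [2, Section 5.1].

### 3.1 Matrix stepsizes

We construct an exponentially growing orbit of gradient descent along which the hypergradients sum to the zero matrix every twelve iterations. The learner therefore receives no net signal to change its stepsize.

**Theorem 3.1 (Matrix stepsizes).** *There are constants $L,\mu,r>0$ and a point $z\in\mathbb R^3$ with the following properties. Let $\eta\in(0,1/L]$, $\|x^1-z\|\le r$ and $\|P_1-I\|_F\le r$, with $P_1$ in any of the three stepsize classes.*

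1. *There is one $L$-smooth convex function with minimum value $0$, independent of these choices, on which all three methods satisfy $f(x^k)\ge2^{k-6}$ for all $k$.*
2. *For Vanilla OSGM-H, the same bound holds on an $L$-smooth, $\mu$-strongly convex function with minimum value $0$, which may depend on these choices.*

The initial stepsize here is much larger than $1/L$. The next example allows any nonnegative initial stepsize in the scalar case.

### 3.2 A log-sum-exp in the plane and the Barzilai–Borwein step

Identify $\mathbb R^2$ with $\mathbb C$, let $\zeta=e^{2\pi i/3}$, and set

$$f(x)=\log\sum_{j=0}^2\Big(e^{\langle\zeta^j,x\rangle}+e^{-\frac32\langle\zeta^j,x\rangle}\Big).\tag{3}$$

This function is analytic, strictly convex and $\frac94$-smooth, and its minimizer is $0$.

**Theorem 3.2 (Unbounded stepsize).** *Run any of the three methods on (3) with a scalar stepsize. For every $\eta>0$ and $\alpha_1\ge0$, there is a nonempty open set of starting points from which $\alpha_k/k\to\eta/24$ and $f(x^k)\ge\eta k/100$ for all large $k$.*

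The learner keeps raising the stepsize while the objective grows without bound. A finite $\eta$ is proposed in [2, Section 5.1] as a way to stabilize the BB step, and the analysis there retains a monotone action. Theorem 3.2 shows that on smooth convex functions no finite $\eta$ suffices on its own.

## 4 Future directions and open problems

Our adversary must know the next stepsize, and it opens a new coordinate at every kick.

**Question 1.** Does Theorem 2.1 extend to randomized schedulers on a fixed function, or to a fixed dimension?

The gap between the two thresholds in Remark 1 is also wide.

**Question 2.** For which values of $LD$ can a lagged scheduler have no regret and converge on every $L$-smooth strongly convex function?

## 5 Conclusions

For deterministic lagged scalar schedulers and large $LD$, the monotone action cannot be traded for a better online learner. Without it, the best competitive ratio compatible with convergence tends to $1/2$. Removing the action while keeping sublinear regret requires leaving this class, and with $L$ and $\mu$ known, the current gradient norm is enough.

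# Appendix

## A Proof of results in Section 2

### A.1 Proof of Lemma 2.1

Choose $\psi\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$ and satisfies $0\le\psi'\le1$, $0\le\psi''\le1$ and $\psi'(1)=\frac12$. For instance, let $\psi''$ be a bump on $[0,1]$ with height at most one and integral $\frac12$. Let $\phi(u):=2-\sqrt{1+u^2}$, so that $\phi(0)=1$, $|\phi'|\le1$ and $|\phi''|\le1$. With $r:=\varepsilon^2t_0/2$, define

$$w(t,y):=\frac{\varepsilon r^2}4\big[\psi(\phi(u)-v)-\psi(\phi(u))\big],\qquad u=\frac{t-t_0}r,\quad v=\frac{Gy}r.$$

Property 1 is immediate. In the setting of property 2 we have $|u|\ge2$ and $v\ge0$, so both arguments of $\psi$ are negative. For property 3, property 1 gives $\partial_tw(t_0,0)=0$, and

$$\partial_yw(t_0,0)=-\tfrac14\varepsilon rG\,\psi'(1)=-\varepsilon^3Gt_0/16.$$

The second derivative of $w$ in the direction $(p,q)$ is

$$\frac\varepsilon4\Big[\psi''(\phi-v)(\phi'p-Gq)^2+\big\{(\psi'(\phi-v)-\psi'(\phi))\phi''-\psi''(\phi)\phi'^2\big\}p^2\Big].$$

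The first term in the square brackets lies in $[0,\,2p^2+2G^2q^2]$, and the expression in braces lies in $[-2,1]$. This gives property 4. ∎

### A.2 Proof of Theorem 2.1 and Corollary 2.1

Multiplying $f$ by $D$ divides stepsizes and feedback by $D$ and multiplies $L$ and $\mu$ by $D$. We may therefore assume $D=1$. Put $G:=\sqrt{L/\varepsilon}$, so that $\sqrt\Gamma=\varepsilon^4G/32$ and $G\ge2$.

**The function class.** Given positive numbers $t_1,t_2,\dots$, let $w_i$ be the function of Lemma 2.1 with $t_0=t_i$. Define

$$f_j(x):=\frac\varepsilon2\|x\|^2+\sum_{i<j}w_i(x_i,x_{i+1}).$$

Each coordinate occurs at most once as a first argument and at most once as a second. By property 4,

$$\tfrac\varepsilon2I\preceq\nabla^2f_j\preceq\big(2\varepsilon+\tfrac12\varepsilon G^2\big)I\preceq LI.$$

By property 2, $f_j(0)=0$ and $\nabla f_j(0)=0$, so the minimum value is $0$.

Properties 2 and 4 also give $|w_i(x_i,x_{i+1})|\le L(x_i^2+x_{i+1}^2)$. For an infinite sequence $(t_i)$, the functions $f_j$ thus converge pointwise on $\ell_2$ to a locally bounded function $f$. Convexity of $f_j-\frac\varepsilon4\|\cdot\|^2$ and of $\frac L2\|\cdot\|^2-f_j$ passes to the limit. Hence $f$ is $L$-smooth and $\frac\varepsilon2$-strongly convex, with $f^\star=0$. Its partial derivatives can be computed term by term, since each involves at most two of the $w_i$.

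**The construction.** Start with $j=1$ and $x^1=e_1$. At the beginning of iteration $k$, the current function is $f_j$, and we maintain three invariants.

- (a) The history so far is that of the scheduler on $f_j$. All iterates and past gradients are supported on the first $j$ coordinates.
- (b) $x^k\ge0$ and $0<\|x^k\|\le2x^k_j$.
- (c) $x^k_i\le(1-\varepsilon^2)t_i$ for all $i<j$.

The history determines $\alpha_k$. If $k\ge2$ and $\min\{\alpha_{k-1},\alpha_k\}\ge\varepsilon$, the iteration is a *kick*: we set $t_j:=x^k_j$ and pass to $f_{j+1}$. Otherwise it is *plain*, and we keep $f_j$.

**Plain iterations.** By (b), (c) and property 2, each $w_i$ with $i<j$ vanishes together with its gradient on the segment from $0$ to $x^k$. Therefore $g^k=\varepsilon x^k$ and

$$x^{k+1}=(1-\varepsilon\alpha_k)x^k,\qquad h_{x^k}(\alpha)=-\alpha+\tfrac\varepsilon2\alpha^2\quad(0\le\alpha\le1).\tag{4}$$

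The invariants persist, and $\|x^{k+1}\|^2\ge\frac14\|x^k\|^2$.

**A kick does not change the history.** By property 1, $f_{j+1}=f_j$ on the span of the first $j$ coordinates. This span contains $x^1,\dots,x^k$ and the lines that define the earlier feedback functions.

It remains to check the gradient at $x^l$ for $l<k$. We have $x^l_{j+1}=0$. If $x^l_j\ne0$, then iterations $l,\dots,k-1$ were all plain, and (4) with $\alpha_{k-1}\ge\varepsilon$ gives $t_j\le(1-\varepsilon^2)x^l_j$. So whether or not $x^l_j$ is zero, $|x^l_j-t_j|\ge\varepsilon^2t_j$. By property 2, $\nabla w_j$ vanishes at $x^l$. The history, and with it $\alpha_k$, is the same for $f_{j+1}$ as for $f_j$.

**The effect of a kick.** By property 3 and (b),

$$g^k=\varepsilon x^k-\gamma e_{j+1},\qquad\gamma=\frac{\varepsilon^3Gt_j}{16}\ge\frac{\sqrt\Gamma}\varepsilon\|x^k\|.$$

For $\alpha\in[\varepsilon,1]$, the point $x^k-\alpha g^k=(1-\varepsilon\alpha)x^k+\alpha\gamma e_{j+1}$ is nonnegative. Its $i$th coordinate is at most $(1-\varepsilon^2)t_i$ for every $i\le j$. Thus $f_{j+1}$ equals $\frac\varepsilon2\|\cdot\|^2$ at this point, as it does at $x^k$. It follows that

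$$h_{x^k}(\alpha)=-\theta\alpha+\tfrac\varepsilon2\alpha^2\quad(\varepsilon\le\alpha\le1),\qquad\theta:=\frac{\varepsilon^2\|x^k\|^2}{\|g^k\|^2}\le\frac{\varepsilon^4}\Gamma\le\varepsilon.\tag{5}$$

The new coordinate is $x^{k+1}_{j+1}=\alpha_k\gamma\ge\sqrt\Gamma\|x^k\|\ge\|x^k\|$. Hence (a)–(c) hold with $j+1$ in place of $j$, and $\|x^{k+1}\|^2\ge\Gamma\|x^k\|^2$.

Let $f$ be the last function $f_j$, or their limit if there are infinitely many kicks. Since no kick changes the earlier history, the constructed sequence is the run of the scheduler on $f$. Moreover, $f(x^k)=\frac\varepsilon2\|x^k\|^2$ for all $k$.

**Counting.** Among the first $K$ iterations, let $N$ be the number of kicks and $B$ the number of plain iterations with $\alpha_k\ge\varepsilon$. Each iteration of the latter kind is the first iteration or follows a short step, and short steps are plain. So $2B\le K-N+1$. By (4) and (5),

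$$\sum_{k=1}^Kh_{x^k}(\alpha_k)\ge-B-\varepsilon K,\qquad\sum_{k=1}^Kh_{x^k}(1)\le-(K-N)+\frac{\varepsilon K}2.$$

Consequently,

$$\rho_K(c)\ge\big(c-\tfrac12\big)(K-N)-\tfrac12-\tfrac32\varepsilon K,$$

which is the inequality $K-N\le M_K$. Finally,

$$\frac{f(x^{K+1})}{f(x^1)}\ge\Gamma^N4^{-(K-N)}=\Gamma^K(4\Gamma)^{-(K-N)}\ge\Gamma^K(4\Gamma)^{-M_K}.$$

The first $K$ iterations contain at most $K-1$ kicks, so for a fixed horizon the construction fits in $\mathbb R^K$. This proves the theorem.

For the corollary, take $\varepsilon=1/\log(LD)$. The hypotheses give $\varepsilon\le\frac12$ and $\Gamma\ge1$. Competitiveness gives $\limsup_KM_K/K\le3\varepsilon/(2c-1)$. Since $4\Gamma\le LD$, the lower limit is at least

$$\Gamma\,(LD)^{-3\varepsilon/(2c-1)}=\Gamma e^{-3/(2c-1)}=\frac{LD}{C_c\log^7(LD)}.\qquad∎$$

### A.3 Proof of Theorem 2.2

By convexity, $h_x(\alpha)\ge-\alpha\ge-D$ on $[0,D]$.

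For part 1, we have $x^{2m}=x^{2m-1}$, so these two iterations have the same feedback $h$. The scheduler's total over the pair is $\min_{[0,D]}h$, which is at most half of the total $2h(\hat\alpha)$ of any benchmark. An unpaired last iteration contributes at most $D/2$ to $\rho_K(\frac12)$. Each even step is at least as good as the step $1/L$, which contracts the suboptimality by the factor $1-1/\kappa$.

For part 2, write $h_k=h_{x^k}(\alpha_k)$. The benchmark $\hat\alpha=0$ shows that $\sum_kh_k\le\rho_K(c)$, and therefore $\sum_k[h_k]_+\le\rho_K(c)+DK$. The weight in (2) is at most $2L$. By the AM–GM inequality,

$$\frac{f(x^{K+1})-f^\star}{f(x^1)-f^\star}\le\prod_{k=1}^K(1+2L[h_k]_+)\le\Big(1+2LD+\frac{2L\rho_K(c)}K\Big)^K.\qquad∎$$

### A.4 Proof of Theorem 2.3

Each $\alpha_k$ is a convex combination of $a_k$ and $1/L$, so it lies in $[0,D]$. The function $h_{x^k}$ is convex and $L$-smooth with $h_{x^k}'(0)=-1$. Hence $d_k=h_{x^k}'(\alpha_k)$ satisfies $|d_k|\le LD$, and

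$$h_{x^k}(\alpha_k)\le h_{x^k}(\tfrac1L)+d_k(\alpha_k-\tfrac1L)\le-\tfrac1{2L}+d_k(\alpha_k-\tfrac1L).$$

Combining this with $f(x)-f^\star\le\|\nabla f(x)\|^2/(2\mu)$, induction gives

$$\frac{\|g^k\|^2}{2L}\le f(x^k)-f^\star\le\Delta_k\le\frac{\|g^k\|^2}{2\mu}.$$

In particular, $1/\kappa\le\omega_k\le1$.

The choice of $\alpha_k$ ensures

$$[U_k]_+(U_{k+1}-U_k)+[V_k]_+(V_{k+1}-V_k)=0,$$

and both increments are at most $LD^2$ in absolute value. Applying $[a+b]_+^2\le[a]_+^2+2[a]_+b+b^2$ and summing over $k$,

$$[U_{K+1}]_+^2+[V_{K+1}]_+^2\le2L^2D^4K.\tag{6}$$

The sequence $(a_k)$ is projected online gradient descent on the losses $a\mapsto d_ka$, with rates $\eta_k=1/(L\sqrt k)$. The standard regret bound [17] gives, for every $\hat\alpha\in[0,D]$,

$$\sum_{k=1}^Kd_k(a_k-\hat\alpha)\le\frac{D^2}{2\eta_K}+\frac12\sum_{k=1}^K\eta_kd_k^2\le\frac32LD^2\sqrt K.$$

By convexity and (6), $\rho_K(1)\le U_{K+1}+\frac32LD^2\sqrt K\le3LD^2\sqrt K$.

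Finally, line 6 of the algorithm gives

$$0\le\Delta_{k+1}\le\Delta_k\big[1-\omega_k+2L(V_{k+1}-V_k)\big]\le\Delta_k\exp\big(-\tfrac1\kappa+2L(V_{k+1}-V_k)\big).$$

Multiply these inequalities, then use (6) and $\Delta_1\le\kappa[f(x^1)-f^\star]$. ∎

## B Proof of results in Section 3

### B.1 Proof of Theorem 3.1

**A reference orbit.** Let

$$(u_0,\dots,u_5)=(e_1,e_2,e_3,e_1,-e_2,e_3),\qquad u_{j+6}=-u_j.$$

Any three consecutive $u_j$ are orthonormal. Summing over $j=0,\dots,5$,

$$\sum u_{j+1}u_j^\top=0,\qquad\sum u_ju_j^\top=\sum u_{j+1}u_{j+1}^\top=2I.$$

Let $R\ge2$ be large and put $G:=R+\sqrt{R^2-1/4}$. Then $G^2+\frac14=2GR$ and $G=2R+O(1/R)$. Epoch $j\ge0$ consists of the indices $2j+1$ and $2j+2$, with scale $s_{2j+1}=s_{2j+2}:=R^j$ and gradients

$$\bar g_{2j+1}:=R^ju_j,\qquad\bar g_{2j+2}:=R^j\big(\tfrac12u_j-Gu_{j+1}\big).$$

Note that $\|\bar g_k\|\le3Rs_k$. The matrices $S_k:=\bar g_{k+1}\bar g_k^\top/\|\bar g_k\|^2$ are

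$$S_{2j+1}=\tfrac12u_ju_j^\top-Gu_{j+1}u_j^\top,\qquad S_{2j+2}=\tfrac1{4G}u_{j+1}u_j^\top-\tfrac12u_{j+1}u_{j+1}^\top.$$

They have period twelve and sum to zero over a period.

Set $z=z_1:=(G/R)u_0$ and $z_{k+1}:=z_k-\bar g_k$. By induction,

$$z_{2j+1}=GR^{j-1}u_j+\sum_{i<j}\big(GR^{i-1}-\tfrac32R^i\big)u_i.$$

So the two points of epoch $j$ have the form

$$z_k=\tau R^ju_j+O(R^{j-1})\,u_{j-1}+O(R^{j-2}),\tag{7}$$

with $\tau=2$ for odd $k$ and $\tau=1$ for even $k$. The middle term is absent for $j=0$, and the implied constants are absolute.

**Affine pieces.** Define

$$\ell_{2j+1}(x):=\langle\bar g_{2j+1},x\rangle-R^{2j},\qquad\ell_{2j+2}(x):=\langle\bar g_{2j+2},x\rangle-\tfrac14R^{2j}.$$

We evaluate all pieces at a point (7) of epoch $j$.

- The two pieces of epoch $j$ equal $R^{2j}(\tau-1+O(1/R))$ and $R^{2j}(\frac\tau2-\frac14+O(1/R))$. The leading coefficients are $(1,\frac34)$ for $\tau=2$ and $(0,\frac14)$ for $\tau=1$.
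- Every earlier piece is at most $O(R^{2j-1})$. Indeed, its slope has norm at most $3R^{j-1}$, except for the term $-GR^{j-1}u_j$ of $\bar g_{2j}$, whose contribution is negative.
- A piece of a later epoch $i$ is at most $O(R^{2i-1})-\frac14R^{2i}$. For $i\ge j+2$ this follows from the bound on the slope. For $i=j+1$, the slope is orthogonal to $u_j$, and the rest of $z_k$ has norm $O(R^{j-1})$.

Fix $R$ large enough that, for all $k$ and all $l\ne k$,

$$\ell_k(z_k)\ge\tfrac18s_k^2,\qquad\ell_k(z_k)-\ell_l(z_k)\ge\tfrac18\max\{s_k,s_l\}^2.\tag{8}$$

**Smoothing.** We smooth the maximum of the pieces locally, as in [13]. Let $\mathcal B_k$ be the ball of radius $\delta s_k$ around $z_k$. Given $\nu\in[0,\delta]$ and points $y_k\in\mathcal B_k$, put

$$F(x):=\max\Big\{0,\ \sup_k\big[\ell_k(x)-\nu\langle y_k,x\rangle\big]\Big\}.$$

The bracket tends to $-\infty$ with $k$ for each fixed $x$, so $F$ is finite and convex. Also $F(0)=0$.

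We have $\|\bar g_l\|,\|y_l\|=O_R(s_l)$. On the ball of radius $2\delta s_k$ around $z_k$, the $l$th bracket therefore differs from $\ell_l(z_k)$ by $O_R(\delta s_ks_l)$. By (8), we can fix $\delta>0$ so small that on this ball $F$ equals the $k$th bracket and is at least $s_k^2/16$. Define

$$f(x):=\frac\nu2\|x\|^2+\min_y\Big\{F(y)+\frac{L-\nu}2\|y-x\|^2\Big\}.$$

This function is $L$-smooth and $\nu$-strongly convex, with minimum value $f(0)=0$.

For $L$ large in terms of $R$ and $\delta$, and $x\in\mathcal B_k$, the point $y=x-(\bar g_k-\nu y_k)/(L-\nu)$ lies in the interior of the doubled ball. It satisfies the optimality condition, so it attains the minimum. Hence

$$\nabla f(x)=\bar g_k+\nu(x-y_k),\qquad f(x)\ge s_k^2/16\ge2^{k-6}\qquad(x\in\mathcal B_k).\tag{9}$$

**The iterates.** Let $\mathcal T(S)$ be $S$, its diagonal part, or $\mathrm{tr}(S)I$, according to the stepsize class. Define

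$$P_k:=P_1+\eta\sum_{i<k}\mathcal T(S_i),\qquad x^{k+1}:=x^k-Q_k\bar g_k,$$

where $Q_k=P_{k+1}$ for Classic-HDM and $Q_k=P_k$ otherwise. The partial sums of the $S_i$ are bounded, so $\|P_k-I\|_F\le r+O_R(1/L)$. Moreover,

$$x^k-z_k=x^1-z_1+\sum_{i<k}(I-Q_i)\bar g_i,\qquad\sum_{i<k}\|\bar g_i\|=O_R(s_k).$$

Fix $r$ small and $L$ large. Then $x^k\in\mathcal B_k$, and both $x^k-P_k\bar g_k$ and $x^k-P_{k+1}\bar g_k$ lie in $\mathcal B_{k+1}$, for all $k$.

For part 1, take $\nu=0$, so that $f$ does not depend on the $y_k$. By (9), $\nabla f(x^k)=\bar g_k$, and the hypergradient at both $P_k$ and $P_{k+1}$ is $-\mathcal T(S_k)$. The sequences above thus satisfy the equations of the method. The proximal equation has a unique solution because $h_{x^k}$ is convex.

For part 2, take $\nu=\mu:=\delta$ and $y_k:=x^k$. Then (9) gives $\nabla f(x^k)=\bar g_k$ for all $k$, and Vanilla OSGM-H evaluates no other gradients.

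In both parts, (9) gives the stated growth. ∎

### B.2 Proof of Theorem 3.2

Below, $C$ denotes constants that depend only on $\eta$ and $\alpha_1$.

**A six-cycle.** The six slopes in (3) are $\zeta^j$ and $-\frac32\zeta^j$ for $j=0,1,2$. For $m\ge0$, put

$$c_{2m}=\zeta^m,\qquad c_{2m+1}=-\tfrac32\zeta^{m+1},\qquad z_{2m}=\zeta^m\big(\tfrac54-\tfrac{i}{4\sqrt3}\big),\qquad z_{2m+1}=\zeta^m\big(\tfrac14-\tfrac i{4\sqrt3}\big).$$

Direct calculation gives $z_{k+1}=z_k-c_k$. The inner products of $z_0$ and $z_1$ with the slopes are as follows.

| | $1$ | $\zeta$ | $\zeta^2$ | $-\frac32$ | $-\frac32\zeta$ | $-\frac32\zeta^2$ |
|---|---|---|---|---|---|---|
| $z_0$ | $5/4$ | $-3/4$ | $-1/2$ | $-15/8$ | $9/8$ | $3/4$ |
| $z_1$ | $1/4$ | $-1/4$ | $0$ | $-3/8$ | $3/8$ | $0$ |

By rotational symmetry, $c_k$ has the largest inner product with $z_k$ for every $k$. This inner product is at least $3/8$ and exceeds the others by at least $1/8$. The ratios $\langle c_{k+1},c_k\rangle/|c_k|^2$ alternate between $3/4$ and $-2/3$, with mean $1/24$.

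**A reference run.** Let $T$ be large and set $m_k:=\max\{k,T\}$. Define $\bar g_k:=1$ for $k\le T$ and $\bar g_{T+k}:=c_k$ for $k\ge0$. With $\sigma_k:=\langle\bar g_{k+1},\bar g_k\rangle/|\bar g_k|^2$, let

$$\bar\alpha_1=\alpha_1,\qquad\bar\alpha_{k+1}=\bar\alpha_k+\eta\sigma_k,\qquad\bar x^{k+1}=\bar x^k-\beta_k\bar g_k.$$

Here $\beta_k=\bar\alpha_{k+1}$ for Classic-HDM and $\beta_k=\bar\alpha_k$ otherwise. Choose $\bar x^1$ so that $\bar x^T=\bar\alpha_Tz_0$. We have $\bar\alpha_k\le C+\eta k$ for all $k$, and $\bar\alpha_k\ge\eta k/24-C$ for $k\ge T$.

For $k\ge T$, the increment of $\bar x^k-\bar\alpha_kz_{k-T}$ is $-\eta\sigma_kz_{k-T}$ or $-\eta\sigma_kz_{k+1-T}$, depending on the method. It is multiplied by $\zeta$ every two steps, so six consecutive increments sum to zero. Therefore

$$|\bar x^k-\bar\alpha_kz_{k-T}|\le C\qquad(k\ge T).\tag{10}$$

For $k<T$, the difference $\bar x^k-\bar x^T$ is a nonnegative real number. Such a shift only increases the lead of the slope $1$, which has the largest real part. So for every $k$, the slope $\bar g_k$ leads the others at $\bar x^k$ by at least $\eta m_k/192-C$.

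Let $\mathcal B_k$ be the disc of radius $\eta m_k/1000$ around $\bar x^k$. Two slopes differ by at most $3$, so the lead on $\mathcal B_k$ is at least $\eta m_k/500-C$. The softmax formula for $\nabla f$ gives

$$|\nabla f(x)-\bar g_k|\le\epsilon_k:=Ce^{-\eta m_k/500}\qquad(x\in\mathcal B_k).$$

Both $\sum_k\epsilon_k$ and $\sum_kk\epsilon_k$ tend to zero as $T\to\infty$.

**The actual run.** Let $|x^1-\bar x^1|<1$, so that $x^1\in\mathcal B_1$ for large $T$. We show by induction that $x^{k+1}$ and the point $y^k$ at which the $k$th hypergradient is evaluated both lie in $\mathcal B_{k+1}$.

Suppose this holds for all indices below $k$. For large $T$ we then have $|g^j|\ge\frac12$ for $j\le k$. Each earlier stepsize increment differs from $\eta\sigma_j$ by at most $C(\epsilon_j+\epsilon_{j+1})$. Hence

$$|\alpha_j-\bar\alpha_j|\le\nu_T:=C\sum_i\epsilon_i\qquad(j\le k).$$

Since $|\nabla f|\le\frac32$ everywhere, $|h'_{x^k}|\le3$, and so $|\alpha_{k+1}-\alpha_k|\le3\eta$ for all three methods. Both $x^{k+1}$ and $y^k$ have the form $x^k-\alpha g^k$ with $\alpha\in\{\alpha_k,\alpha_{k+1}\}$. Summing the errors of all steps, their distance from $\bar x^{k+1}$ is at most

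$$C+\tfrac32\nu_Tk+C\sum_jj\epsilon_j.$$

For $T$ large, this is less than $\eta m_{k+1}/1000$ for every $k$. The induction is complete.

It follows that $\alpha_k-\bar\alpha_k$ is bounded, so $\alpha_k/k\to\eta/24$. Finally, for $k\ge T$, (10) gives

$$f(x^k)\ge\langle\bar g_k,x^k\rangle\ge\frac38\bar\alpha_k-\frac32\cdot\frac{\eta k}{1000}-C\ge\Big(\frac1{64}-\frac3{2000}\Big)\eta k-C,$$

which exceeds $\eta k/100$ for all large $k$. ∎
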